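\documentclass[12pt, reqno, a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dconv}{\Longrightarrow}

\begin{document}

\title[A short proof of a CLT for the mean starting hitting time]{A short proof of a corrected Central Limit Theorem for the mean starting hitting time on a random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a Central Limit Theorem (CLT) for the mean starting hitting time of simple random walk on the Erd\H{o}s-R\'enyi graph $\mathcal G(n+1,p)$, assuming $np/\log n\to\infty$ and $n^2(1-p)\to\infty$. The proof combines a resolvent identity with the Efron-Stein inequality. We center at the expectation, which may be replaced by a closed formula if also $n^2p^3\to\infty$. Our assumptions cover the whole range of the CLT stated by L\"owe and Terveer in their 2020 preprint. That statement is false as printed, and we determine the true limit of their statistic throughout its range.
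\end{abstract}

\maketitle

\section{Introduction}

A hitting time of a random walk is an average over the paths of the walker. When the underlying graph is random, this average is itself a random variable, and one may ask how it fluctuates. This note shows that for the mean starting hitting time the answer is simple: to first order, it fluctuates like a multiple of the number of edges.

Let $G=(V,E)$ be distributed as $\mathcal G(n+1,p)$. Thus $V=\{1,\dots,n+1\}$, and each pair of vertices is an edge with probability $p=p_n\in(0,1)$, independently of the other pairs. Write $d_j$ for the degree of $j$. If $G$ is connected, simple random walk on $G$ has the stationary distribution $\pi_j=d_j/(2|E|)$. With $H_{ij}$ the expected number of steps needed to get from $i$ to $j$, and $H_{ii}=0$, the \emph{mean starting hitting time} is
\[
H^i:=\sum_{j\in V}\pi_jH_{ij}.
\]
It does not depend on $i$ and is also called Kemeny's constant. We put $H^i:=0$ if $G$ is disconnected. This event will have probability at most $n^{-20}$, so our limit laws also hold conditionally on connectivity.

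Laws of large numbers of the form $H^i=n(1+o(1))$ were proved, in different ranges of $p$, by L\"owe and Torres \cite{LT14} and by Sylvester \cite{Syl21}. The fluctuations were studied by L\"owe and Terveer \cite{LT20} by means of incomplete U-statistics and the method of moments. To describe their statement, let $X\sim\Bin(n-1,p)$ and put $\mu:=\E[(X+1)^{-1}]$ and $\sigma^2:=\E[(X+1)^{-2}]$. Written out, their normalization and their statistic are
\[
\theta_n^2:=np^2\mu^2(\sigma^2-\mu^2)+\frac p2(\sigma^4-\mu^4),
\qquad
W_n:=\frac{H^i-(n-2)-2\mu^2\binom{n+1}{2}p}{2n\theta_n}.
\]
Theorem 1.1 of \cite{LT20} asserts that $W_n$ converges in distribution to $\mathcal N(0,1+p^*(1-p^*)/2)$ if $p_n$ tends monotonically to $p^*\in[0,1]$, $np/\log n\to\infty$ and $n(1-p)\to\infty$.

\emph{With these constants the assertion is false, so we cannot prove it as printed.} We prove the CLT with the correct centering and variance, under weaker assumptions, and deduce what $W_n$ really does. All our comments refer to the preprint \cite{LT20}. We have not been able to consult the journal version \cite{LT23}, whose assumptions and constants may differ.

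\begin{theorem}\label{main}
Assume that $np/\log n\to\infty$ and $n^2(1-p)\to\infty$, and let
\[
s_n^2:=\frac{2(n+1)(1-p)}{(np)^3},
\qquad
m_n:=n-2+\frac{n+1}{np}+\frac{(1-p)(2-5p)}{np^2}.
\]
\begin{enumerate}
\item[a)] We have $\V H^i=s_n^2(1+o(1))$ and, in distribution,
\[
\frac{H^i-\E H^i}{s_n}\dconv\mathcal N(0,1).
\]
\item[b)] We have $\E H^i=m_n+O(n^{-2}p^{-3})+o(s_n)$. If in addition $n^2p^3\to\infty$, then $\E H^i$ may be replaced by $m_n$ in a).
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor}
Assume that $np/\log n\to\infty$, $n(1-p)\to\infty$ and $p\to p^*$. Then $(H^i-\E H^i)/(2n\theta_n)\dconv\mathcal N(0,\frac12)$. If $p^*>0$, then
\[
W_n\dconv\mathcal N\Bigl(\frac{2-5p^*}{2}\sqrt{\frac{1-p^*}{p^*}},\ \frac12\Bigr),
\]
and if $p^*=0$, then $W_n\to+\infty$ in probability.
\end{cor}

The proof of the CLT has two steps. A resolvent identity shows that adding any edge to a typical graph lowers $H^i$ by $(2+o(1))/(np)^2$. The Efron-Stein inequality then shows that $H^i+2|E|/(np)^2$ has negligible variance. As $|E|$ is binomial, the only limit theorem we need is that of de Moivre and Laplace. We use no U-statistics, no method of moments and no coupling of different $n$, and one argument covers all $p$.

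Both steps have precedents. The closest is the work of Bodirsky, Ciardo and Kang \cite{BCK26} on Braess' paradox. For $p$ bounded away from $0$ they obtain the increment $-(2+o(1))/(np)^2$ from estimates on degrees, codegrees, triangles and the spectral norm, treating the second, third and higher spectral moments in turn \cite[Lemma 3.5 and Proposition 3.6]{BCK26}. They give a separate perturbation analysis for $p\to0$. So the value of the increment is not new; what we add is a short derivation and its use for the CLT. Van Belle and Klimovsky \cite{BK26} control a remainder through the influence of single edges in their CLT for meeting times, which is also centered at the expectation. Earlier, Boumal and Cheng \cite{BC13} used single-edge perturbations to prove concentration of the Kirchhoff index.

Section 2 writes $H^i$ as the trace of a resolvent. Section 3 computes the effect of one edge, and Section 4 completes the proof of the CLT. The remaining sections only identify constants: Section 5 proves part b) of the theorem and Section 6 proves the corollary. Two routine estimates are proved in an appendix.

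\section{A spectral representation of $H^i$}

From now on the assumptions of Theorem \ref{main} are in force, $n$ is large, and
\[
N:=n+1,\qquad d:=np,\qquad q:=1-p,\qquad \eps:=\sqrt{(\log n)/d}.
\]
Then $\eps\to0$, $\eps d\to\infty$ and $1/n\le1/d\le\eps$. Implicit constants do not depend on $n$, $p$, the graph or its vertices. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e_u$ for the unit vectors, $\mathbf 1$ for the all-ones vector in $\R^N$, and $J:=\mathbf 1\mathbf 1^\top$.

Let $A=(a_{uv})$ be the adjacency matrix, $D$ the diagonal matrix of degrees and $P:=D^{-1}A$, with a zero row for each isolated vertex. If there are no isolated vertices, $P$ has real eigenvalues $1=\lambda_1\ge\dots\ge\lambda_N$, and $G$ is connected exactly when $\lambda_2<1$. In that case, by \cite[Formula (3.3)]{Lov93},
\begin{equation}\label{spectral}
H^i=\sum_{j=2}^N\frac1{1-\lambda_j}.
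\end{equation}
We also use the crude bound $0\le H^i\le N^3$. It holds because the mean return time to $v$ is $2|E|/d_v=1+d_v^{-1}\sum_{u\sim v}H_{uv}$, so that $H_{uv}\le2|E|$ for neighbors and $H_{ij}\le2|E|n$ in general.

Call a graph on $V$ \emph{good} if, for all $u\ne v$,
\begin{equation}\label{good}
\|A-pJ\|\le10\eps d,\qquad |d_u-d|\le10\eps d,\qquad |(A^2)_{uv}-pd|\le10\eps d.
\end{equation}
The following lemma is a direct application of Bernstein's inequality; see the appendix.

\begin{lem}\label{lem:good}
With probability at least $1-n^{-20}$, the graph $G$ and all graphs that differ from it in one edge are good.
\end{lem}

We remove the eigenvalue $1$ from $P$ by setting
\[
Q:=P-J/N.
\]
That any probability vector may be used here in place of $\pi$ is classical, see \cite{Kem81}. The uniform one has the advantage of not depending on the graph.

\begin{lem}\label{lem:res}
A good graph is connected and satisfies
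\[
\max_{j\ge2}|\lambda_j|\le\|Q\|=O(\eps)
\qquad\text{and}\qquad
H^i=\tr(I-Q)^{-1}-1.
\]
\end{lem}

\begin{proof}
Both summands in $Q=D^{-1}(A-pJ)+(pND^{-1}-I)J/N$ have norm $O(\eps)$ by \eqref{good}. Moreover $P\mathbf 1=\mathbf 1$, $Q\mathbf 1=0$, and $P$ and $Q$ induce the same map on $\R^N/\R\mathbf 1$. Hence $Q$ has the eigenvalues $0,\lambda_2,\dots,\lambda_N$. In particular $\lambda_2<1$, and \eqref{spectral} applies.
\end{proof}

\section{Adding one edge}

The heart of the proof is the following deterministic estimate.

\begin{prop}\label{prop:edge}
Let $G'$ be obtained from $G$ by adding a new edge $\{u,v\}$. If both graphs are good, then
\[
H^i(G')-H^i(G)=-\frac2{d^2}+O\Bigl(\frac\eps{d^2}\Bigr).
\]
\end{prop}

\begin{proof}
Primes refer to $G'$. Every nonzero entry of $P$ or $P'$ equals $(1+O(\eps))/d$, and every row and column contains $(1+O(\eps))d$ such entries. Put
\[
S:=(I-Q)^{-1}(I-Q')^{-1}=I+Q+Q'+T,\qquad T:=\sum_{a+b\ge2}Q^a(Q')^b.
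\]
We first show that
\begin{equation}\label{offdiag}
T_{wz}=O(\eps/d)\qquad\text{for all }w\ne z.
\end{equation}
The rows and columns of $Q$ and $Q'$ have norm $O(d^{-1/2})$. So by Lemma \ref{lem:res} there is a constant $C$ such that any product of $k\ge3$ factors $Q_l\in\{Q,Q'\}$ satisfies
\[
|(Q_1\cdots Q_k)_{wz}|\le\|Q_1^\top e_w\|\,\|Q_2\cdots Q_{k-1}\|\,\|Q_ke_z\|\le\frac Cd(C\eps)^{k-2}.
\]
There are $k+1$ terms with $a+b=k$, so all terms with $a+b\ge3$ together contribute $O(\eps/d)$. Each of the three terms with $a+b=2$ has the form
\[
(P_1-J/N)(P_2-J/N)=P_1P_2-JP_2/N,\qquad P_1,P_2\in\{P,P'\}.
\]
The number of nonzero summands in $(P_1P_2)_{wz}$ lies between $(A^2)_{wz}$ and $((A')^2)_{wz}$. By \eqref{good}, the $(w,z)$ entry of such a term is therefore
\[
\frac{pd+O(\eps d)}{d^2}-\frac{1+O(\eps)}N=O(\eps/d),
\]
since $p/d=1/n$. This proves \eqref{offdiag}.

Only the rows $u$ and $v$ of $Q'-Q=P'-P$ are nonzero. Row $u$ equals $x/(d_u+1)$ with $x:=e_v^\top-e_u^\top P$, and row $v$ equals $y/(d_v+1)$ with $y:=e_u^\top-e_v^\top P$. Lemma \ref{lem:res} and the resolvent identity give
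\begin{equation}\label{increment}
H^i(G')-H^i(G)=\tr\bigl((Q'-Q)S\bigr)=\frac{xSe_u}{d_u+1}+\frac{ySe_v}{d_v+1}.
\end{equation}
The row vector $x$ satisfies $xe_u=0$, $xJ=0$ and $\sum_w|x_w|=2$. Hence $xTe_u=O(\eps/d)$ by \eqref{offdiag}, and
\begin{align*}
xSe_u&=x(P+P')e_u+O(\eps/d)\\
&=P_{vu}+P'_{vu}-\frac1{d_u}\sum_{w:\{u,w\}\in E}(P_{wu}+P'_{wu})+O(\eps/d)\\
&=0+\frac1d-\frac2d+O(\eps/d).
\end{align*}
By symmetry, also $ySe_v=-1/d+O(\eps/d)$. Now insert both into \eqref{increment}.
\end{proof}

\section{A CLT for $H^i$}

For a pair $f$ of vertices, let $G+f$ and $G-f$ denote $G$ with $f$ present and absent, respectively. For any real function $F$ of the graph, the Efron-Stein inequality (\cite{ES81}, see \cite[Theorem 3.1]{BLM13}) states that
\begin{equation}\label{ES}
\V F\le pq\sum_f\E\bigl[(F(G+f)-F(G-f))^2\bigr].
\end{equation}

\begin{proof}[Proof of Theorem \ref{main} a)]
Take $F:=H^i+2|E|/d^2$. On the event of Lemma \ref{lem:good}, every difference in \eqref{ES} is $O(\eps/d^2)$ by Proposition \ref{prop:edge}. Outside this event it is $O(n^3)$. Note that $\eps^2/d^4\ge n^{-5}$ and that
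\[
s_n^2=\frac4{d^4}\binom N2pq=\V\Bigl(\frac{2|E|}{d^2}\Bigr).
\]
Consequently
\[
\V F\le\binom N2pq\cdot O\Bigl(\frac{\eps^2}{d^4}+n^{-14}\Bigr)=O(\eps^2s_n^2).
\]
Thus the last term in
\[
\frac{H^i-\E H^i}{s_n}=-\frac{|E|-\E|E|}{\sqrt{\V|E|}}+\frac{F-\E F}{s_n}
\]
tends to $0$ in $L^2$. The first term on the right has variance $1$. It converges in distribution to $\mathcal N(0,1)$, because $|E|$ is binomial with variance $\binom N2pq\to\infty$. Both claims follow.
\end{proof}

\section{Computing the centering}

As in \cite{LT20}, we expand \eqref{spectral} into traces of powers, but we keep more terms. Only their expectations $t_k:=\E\tr P^k$ are needed. Put $\delta:=n/d^3$ and note that $\delta\ge d^{-2}\ge n^{-2}$.

\begin{lem}\label{lem:traces}
We have $t_2=Nnp\mu^2=N/d+O(\delta)$, and
\[
t_3=1-\frac{3q}d+O(\delta),\qquad
t_4=1+\frac{2nq^2}{d^2}+O(\delta),\qquad
t_5,\,t_6=1+O\Bigl(\frac1d+\delta\Bigr).
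\]
\end{lem}

\begin{proof}
The number $t_k$ is the sum of $\E\prod_{j=1}^kP_{w_jw_{j+1}}$ over the closed walks $w_1,\dots,w_{k+1}=w_1$ in the complete graph on $V$. Consider a walk with $\nu$ distinct vertices and $\ell$ distinct edges. These edges are all present with probability $p^\ell$. Condition on this event and on the state of all other pairs among the $\nu$ vertices. The degrees of these vertices are then independent, each of the form $b+\Bin(n-r,p)$ with $r=\nu-1$ and $1\le b\le r$. By Lemma \ref{lem:inv}, the walk contributes
\begin{equation}\label{walk}
p^\ell d^{-k}\bigl(1+O(1/d)\bigr).
\end{equation}
If the walk is a cycle, that is $\nu=\ell=k\ge3$, then each $b-rp$ has mean $2+(k-3)p-(k-1)p=2q$. In this case Lemma \ref{lem:inv} gives the more precise value
\begin{equation}\label{cycle}
n^{-k}\bigl(1-kq/d+O(d^{-2})\bigr).
\end{equation}

For $k=2$ there are $Nn$ walks. Each contributes exactly $p\mu^2$, and $\mu=d^{-1}(1+O(d^{-2}))$ by Lemma \ref{lem:inv}. For $k=3$ all $Nn(n-1)$ walks are cycles, and \eqref{cycle} gives the claim.

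For $k=4$ there are $Nn(n-1)(n-2)$ cycles, $2Nn(n-1)$ walks with $\ell=2$, and $Nn$ walks with $\ell=1$. Therefore
\[
t_4=1-\frac2n-\frac{4q}d+\frac{2n}{d^2}+O(\delta)=1+\frac{2n}{d^2}(1-p^2-2pq)+O(\delta),
\]
and $1-p^2-2pq=q^2$.

For $k\in\{5,6\}$ the cycles contribute $1+O(1/d)$. By \eqref{walk}, the other walks with given $\nu$ and $\ell$ contribute $O(n^\nu p^\ell d^{-k})$. If their edges form a tree, then $\nu=\ell+1$ and $\ell\le k/2$, so this is $O(nd^{\ell-k})=O(\delta)$. Otherwise $\nu\le\ell$ and $\nu<k$, so it is $O(d^{\nu-k})=O(1/d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} b)]
On a good graph put $\Lambda_k:=\sum_{j\ge2}\lambda_j^k=\tr P^k-1$. Since $\Lambda_1=-1$, formula \eqref{spectral} becomes
\[
H^i=n-1+\Lambda_2+\Lambda_3+\Lambda_4+\rho,\qquad \rho:=\sum_{j\ge2}\frac{\lambda_j^5}{1-\lambda_j}.
\]
The sums $\Lambda_4$ and $\Lambda_6$ have nonnegative terms, so Lemma \ref{lem:res} gives both $\rho=O(\eps\Lambda_4)$ and $\rho=\Lambda_5+O(\Lambda_6)$. Now take expectations over the good graphs. The other graphs contribute only $O(n^{-17})$ to $\E H^i$ and to each $t_k$. Lemma \ref{lem:traces} thus yields
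\[
\E H^i=n-2+\frac Nd-\frac{3q}d+\frac{2nq^2}{d^2}+O(\delta)+O\Bigl(\min\Bigl\{\frac{\eps nq^2}{d^2},\frac1d\Bigr\}\Bigr).
\]
The explicit terms add up to $m_n$. The minimum is at most the geometric mean of its two arguments, which is at most $\sqrt\eps\,s_n$. Finally, $\delta=n^{-2}p^{-3}$ and $\delta^2/s_n^2\le1/(n^2p^3q)$. The latter tends to $0$ when both $n^2p^3$ and $n^2q$ tend to infinity.
\end{proof}

\section{Proof of Corollary \ref{cor}}

Under the assumptions of the corollary, $dq=npq\to\infty$. Lemma \ref{lem:inv} with $b=r=1$ gives
\[
\mu^2=d^{-2}\bigl(1+O(d^{-2})\bigr),\qquad \sigma^2=d^{-2}\bigl(1+q/d+O(d^{-2})\bigr).
\]
Hence $\sigma^2-\mu^2=(1+o(1))q/d^3$, so that $\theta_n^2=(1+o(1))pq/d^4$ and
\[
2n\theta_n=(1+o(1))\frac{2\sqrt q}{np^{3/2}}=(1+o(1))\sqrt2\,s_n.
\]
The first claim now follows from Theorem \ref{main} a). The centering in $W_n$ equals $n-2+t_2=n-2+N/d+O(\delta)$. By Theorem \ref{main} b),
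\[
W_n-\frac{H^i-\E H^i}{2n\theta_n}=\frac{1+o(1)}2\sqrt{\frac qp}\,\Bigl(2-5p+O\Bigl(\frac1{dq}\Bigr)\Bigr)+o(1).
\]
This deterministic sequence converges to the stated mean if $p^*>0$, and to $+\infty$ if $p^*=0$. \qed

\begin{rem}
The discrepancy with \cite{LT20} has two sources. In Section 7 there, the degrees are replaced by variables that are independent of each other and of the edge indicators. This is justified term by term up to factors $1+o(1)$, which does not suffice in a centered sum whose leading terms cancel. In Sections 3 and 8 there, the powers $k\ge3$ are discarded. By Lemma \ref{lem:traces}, the third and fourth powers shift the mean by an amount that is in general not $o(s_n)$.
\end{rem}

\appendix
\section{Auxiliary results}

We use Bernstein's inequality in its matrix form \cite[Theorem 1.4]{Tro12}, which for $m=1$ is the scalar one. If $X_l$ are finitely many independent, centered, symmetric $m\times m$ random matrices with $\|X_l\|\le1$ and $\|\sum_l\E X_l^2\|\le d$, then for all $t\ge0$
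\begin{equation}\label{bernstein}
\P\Bigl(\Bigl\|\sum_lX_l\Bigr\|\ge t\Bigr)\le2m\exp\Bigl(-\frac{t^2}{2d+2t/3}\Bigr).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:good}]
For $t=9\eps d$ and large $n$, the bound in \eqref{bernstein} is at most $2mn^{-27}$. Apply it with $m=N$ to
\[
A-\E A=\sum_{u<v}(a_{uv}-p)(e_ue_v^\top+e_ve_u^\top),
\]
where $\sum_l\E X_l^2=npq\,I$. Apply it with $m=1$ to the centered versions of $d_u\sim\Bin(n,p)$ and $(A^2)_{uv}\sim\Bin(n-2,p^2)$. By a union bound, with probability at least $1-n^{-20}$ all these quantities are within $9\eps d$ of their means. The means are within $2$ of $pJ$, $d$ and $pd$, respectively, and changing one edge moves each quantity by at most $1$. Since $3\le\eps d$, the lemma follows.
\end{proof}

\begin{lem}\label{lem:inv}
Fix integers $k,b\ge1$ and $r\ge0$, and let $Y\sim\Bin(n-r,p)$. Then
\[
\E\bigl[(b+Y)^{-k}\bigr]=d^{-k}\Bigl(1-\frac{k(b-rp)}d+\binom{k+1}2\frac qd+O(d^{-2})\Bigr).
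\]
\end{lem}

\begin{proof}
Write $b+Y=d(1+\xi)$. The second, third and fourth central moments of $Y$ are $dq+O(1)$, $O(d)$ and $O(d^2)$. Hence
\[
\E\xi=\frac{b-rp}d,\qquad \E\xi^2=\frac qd+O(d^{-2}),\qquad \E\xi^3,\ \E\xi^4=O(d^{-2}).
\]
If $\xi\ge-1/2$, then $(1+\xi)^{-k}$ differs from its cubic Taylor polynomial by $O(\xi^4)$. If $\xi<-1/2$, the difference is $O(d^k)$, since $b+Y\ge1$. By \eqref{bernstein}, the second case has probability $O(e^{-cd})$ for some $c>0$. Taking expectations proves the claim.
\end{proof}

\end{document}
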